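# Recovering Planted Givens Factorizations up to the Dimension of the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze when a product of $K$ independent random Givens rotations in $d$ dimensions determines its factors. The threshold is $N=d(d-1)/2$, the dimension of the orthogonal group. For $K\le(1-\varepsilon)N$, with high probability, two local simplifications turn the planted sequence into a shortest factorization, and every shortest factorization contains all but a fraction $d^{-0.9}$ of the planted rotation planes. Both statements are stable under a sufficiently small error $2^{-\mathrm{poly}(d)}$, so polynomially many bits of the matrix suffice. For $(1+\varepsilon)N\le K=O(d^2)$, no estimator recovers more than a vanishing fraction of the planes exactly. The results are information theoretic and do not provide an efficient algorithm.

## 1. Introduction

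Products of plane rotations are a standard way to store an orthogonal matrix and apply it quickly. Their cost is the number of factors, so one would like to find the shortest product that represents a given matrix. A natural test for such a method is to multiply $K$ random rotations and ask for them back.

Frerix & Bruna (2019) studied this planted model. They proved by a covering argument that $o(d^2/\log d)$ factors cannot approximate a Haar-distributed matrix, and inferred that recovery is information theoretically possible up to order $d^2/\log d$. However, the covering argument only separates planted matrices from Haar matrices. It leaves open whether a planted matrix has a shorter factorization, or an unrelated one of the same length.

In this paper, we answer both questions at high precision and determine how far the range of recovery extends. Let $N=d(d-1)/2$ and fix $\varepsilon>0$. For $K\le(1-\varepsilon)N$, we show that with high probability the only possible savings come from two local simplifications, which remove at most a fraction $d^{-0.9}$ of the factors. Moreover, every shortest factorization contains all but that fraction of the planted rotation planes. The coordinate pairs need not be known, and a sufficiently small error $2^{-\mathrm{poly}(d)}$ is tolerated (Theorem 1). For $(1+\varepsilon)N\le K=O(d^2)$, only $o(K)$ planes can be recovered exactly, even from the exact matrix and the coordinate pairs (Theorem 2).

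The proof rests on the tangent space spanned by the planted planes. Every shortest factorization spans the same space, and we show that this forces it to follow the planted sequence step by step. The main difficulty is to rule out all nonlocal linear dependencies when the tangent space nearly fills the Lie algebra. For that purpose, we specialize most rotations to swaps and choose the swaps with the Lovász local lemma.

## 2. Related Work

Algorithms for fitting Givens sequences were proposed by Mathieu & LeCun (2014), Frerix & Bruna (2019), and Rusu & Rosasco (2019). These works do not establish uniqueness of the fitted factors.

The planted distribution is the law of Kac's walk on $SO(d)$ after $K$ steps. Pillai & Smith (2026) proved total variation mixing in $O(d^2\log d)$ steps, and a preprint of Jiang (2026) gives the bound $26600N$. Vaikuntanathan & Zamir (2026) conjectured that $d\,\mathrm{polylog}(d)$ steps already look Haar-distributed to efficient algorithms. Pillai et al. (2026) proved this for low-degree polynomial tests. These results concern the law of the product and do not identify its factors.

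In quantum computation, Haferkamp et al. (2022) bounded exact circuit complexity from below by evaluating a Jacobian at Clifford circuits. We borrow this idea, with signed permutations as the special points. Their bound loses a factor that depends on the architecture, whereas we need the exact rank.

Deriving uniqueness from tangent spaces is familiar from tensor decomposition (Chiantini & Ottaviani, 2012; Casarotti & Mella, 2023). Gortler et al. (2019) recover an unknown graph from generic edge lengths in a similar spirit. The condition that no two strands meet twice appears in the recovery of planar networks (Curtis et al., 1998). Our treatment of errors uses variation bounds for semialgebraic functions in the manner of Yomdin & Comte (2004).

In this work, we combine these viewpoints with a routing construction that works up to the dimension count for random coordinate pairs.

## 3. Givens Sequences and Planted Circuits

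Write $u\wedge v=uv^T-vu^T$, and let $\Lambda^2E$ be the span of the $u\wedge v$ with $u,v\in E$. A Givens rotation is $G(i,j,\alpha)=\exp(\alpha\,e_i\wedge e_j)$. In the $K$-planted model, $U=G_1\cdots G_K$ with $G_k=G(i_k,j_k,\alpha_k)$, where all pairs and angles are independent and uniform. Following Frerix & Bruna (2019), the *error* of a product $\hat U$ is $\min_P\|U-\hat UP\|_F$, over signed permutation matrices $P$.

Let $F_k=G_1\cdots G_k$. The *plane* of the $k$-th factor is
$$X_k=F_{k-1}e_{i_k}\wedge F_{k-1}e_{j_k},$$
considered up to sign. Then
$$\frac{\partial U}{\partial\alpha_k}=X_kU,\qquad \frac{\partial X_k}{\partial\alpha_l}=\mathbf 1_{l<k}\,[X_l,X_k].\tag{1}$$
One can always reorder commuting factors, or add $\pi/2$ to an angle and relabel the later factors. These operations preserve the planes, which are therefore the objects we try to recover.

**Circuits.** We call the factors *gates*. They cut the time line of each coordinate into *segments*. A segment $x$ runs from its *tail* to its *head* and carries a vector $v_x$, the corresponding column of $F_k$. The segments between gates are the edges of a directed acyclic multigraph.

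Two patterns allow a gate to be deleted after adjusting angles.

* A *double edge* joins two gates on the same pair of coordinates, and the second can be deleted.
* A *diamond* consists of gates $a,b,c,e$ with edges $ab,ac,bc,be,ce$. They act on three coordinates and can be made consecutive. By the Euler decomposition, $a,b,c$ represent all of $SO(3)$, so $e$ can be deleted.

Let $K^*$ be the length after these simplifications have been applied exhaustively, in any fixed order.

**Routings.** A *routing* assigns a bit to each gate, standing for the angle $0$ or $\pi/2$. Place token $i$ on coordinate $i$, and exchange the two tokens at every gate with bit 1. If $\tau(x)$ is the token on $x$, then $v_x=\pm e_{\tau(x)}$. All vectors are trigonometric polynomials in the angles. Hence a family that is independent at one choice of angles is independent *generically*, that is, for almost all angles.

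A *track* is a directed path of segments. Its gates are those between consecutive segments, and a track with $k\ge0$ gates has *weight* $2^{-k}$. This is the probability that a token follows it under *fair* (independent uniform) bits.

Logarithms are binary, and $\tilde O$ hides powers of $\log d$. Put
$$B=\lceil d\log^2d\rceil,\qquad L=B\lceil\log^4d\rceil,\qquad g=\lfloor c_0\log d\rfloor,$$
where $c_0\le0.01$ is a small absolute constant. A *block* is a run of $B$ consecutive gates.

**Lemma 1.** *Fix $q_0$. A planted circuit with $O(d^2)$ gates has the following properties with probability $1-o(1)$.*

1. *Every segment lasts at most $B$ steps, and every track has $\tilde O(1)$ gates in any $L$ consecutive steps.*
2. *Every connected subgraph with at most $10g$ gates has at most two independent cycles.*
3. *For $q\le q_0$, fair bits in any block send any $q$ distinct coordinates to any $q$ distinct coordinates with probability within $d^{-q_0-5}$ of the uniform value.*

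*Moreover, a given gate lies in a connected subgraph with at most $10g$ gates and a cycle with probability at most $d^{-0.95}$.*

*Proof.* A coordinate is idle for $B$ steps with probability $(1-2/d)^B$. A track with $k$ gates exists in $L$ given steps with probability at most $\binom Lk(4/d)^{k-1}$. Taking $k=\lceil30L/d\rceil$ proves part 1.

Prescribe the times of $k\le10g$ gates and some edges between their ports. The head of an edge must choose the right coordinate, and the intervening gates must avoid it. Exposing the gates in order bounds the probability by the product over edges of $(2/d)e^{-2t/d}$, where $t$ is the duration of the edge. Summing over the duration of a spanning tree edge gives at most 1. Thus the expected number of connected subgraphs through a given gate, with $k$ gates and $j$ independent cycles, is at most $2^{O(k)}(8k^2/d)^j$. For small $c_0$, the cases $j=3$ and $j=1$ give part 2 and the last assertion.

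A gate with a fair bit acts on functions of $q$-tuples as the orthogonal projection $(I+\text{transposition})/2$. The average of all transpositions has second eigenvalue $1-2/(d-1)$ (Diaconis & Shahshahani, 1981). A block therefore multiplies the expected squared norm of a mean-zero function by at most $e^{-B/d}$. Markov's inequality and a union bound give part 3. $\square$

**Padding.** Until Section 6.2, let $K\le(1-\varepsilon)N$. We add independent gates before and after the planted ones. The planted sequence then starts at gate $10L+1$, and the total length $\bar K$ is the largest multiple of $L$ below $(1-\varepsilon/2)N$. This multiplies all planted vectors by a common rotation, which we ignore. We fix coordinate pairs satisfying Lemma 1, with $q_0$ a large constant, and divide time into *windows* of $L$ gates.

**Clusters.** Start with single gates as *clusters*. Whenever the multigraph of edges between different clusters has a cycle of length at most $g$, merge the clusters on it.

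By induction, a nontrivial cluster has $j\in\{1,2\}$ independent cycles and at most $jg$ gates. Indeed, Lemma 1(2) allows at most two nontrivial clusters on the cycle being merged, and it then applies to the merged cluster. The merge adds at least one cycle and at most $g$ single gates.

The final cluster graph has girth greater than $g$, and each cluster lasts $o(L)$ steps. By Markov's inequality, we may assume that nontrivial clusters contain at most a fraction $d^{-0.9}$ of all gates, and also of the planted gates.

The window of a cluster is that of its last gate. A cluster is *late* if its window exceeds 10. For a set $Q$ of gates, let $\mathrm{in}(Q)$ be the set of segments entering it from outside, and put
$$E_Q=\mathrm{span}\{v_x:x\in\mathrm{in}(Q)\}.$$
This space contains the vector of every segment incident to $Q$. A *contact* of a cluster $\gamma$ is a pair of distinct segments in $\mathrm{in}(\gamma)$. Two tokens *meet* at $\gamma$, in the window of $\gamma$, if one of its contacts carries them. There are $(1+o(1))\bar K$ contacts in total.

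**Chains.** All tracks in the next lemma extend over $O(1)$ windows. A *chain* is a sequence of $O(1)$ tracks, each traversed in either direction. The exit of one track and the entry of the next must be joined by a prescribed symmetric relation on segments of degree $\tilde O(1)$. The weight of a chain is the product of the weights of its tracks.

**Lemma 2.** *The chains with a given entry have total weight $\tilde O(1)$. For $\rho\le g$, the chains with given entry and exit that contain a track with at least $\rho$ gates have total weight $\tilde O(2^{-\rho})$.*

*Proof.* The tracks of a given length with one given end have total weight at most 1. Together with Lemma 1(1), this proves the first claim.

At most four tracks with exactly $\lceil\rho\rceil$ gates join two given segments, since five would generate a binary cycle space of dimension at least three. Cutting after $\lceil\rho\rceil$ gates and summing over the remainder backwards shows that the long tracks between two given segments have weight $\tilde O(2^{-\rho})$. Now sum over the other tracks of the chain from its two ends. $\square$

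The *averaging matrix* of a circuit is the transition matrix of a single token under fair bits.

**Lemma 3.** *Let a circuit on $m\le d$ wires consist of two consecutive parts whose averaging matrices have entries $1/m\pm d^{-5}$. For any set $Z$ of inputs and set $S$ of outputs with $|S|\le|Z|$, some routing sends tokens from $Z$ to all of $S$.*

*Proof.* Send along each track from $Z$ to $S$ a flow equal to its weight times $m/|Z|$. The flow on a segment is $fh$, where $f$ is the forward average of $(m/|Z|)\mathbf 1_Z$ and $h$ is the backward average of $\mathbf 1_S$.

In the first part, $f\le m/|Z|$ and $h\le|S|(1/m+d^{-5})$. In the second, $f=1\pm d^{-4}$ and $h\le1$. After division by $1+d^{-4}$, the flow respects unit capacities and has value greater than $|S|-1$. Integrality gives $|S|$ segment-disjoint tracks, and these extend to a routing. $\square$

## 4. Routing with Forbidden Meetings

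An *atom* is an event that prescribes some bits. The *load* of a family of atoms at a bit is the sum of the fair probabilities of the atoms that use it.

We use the local lemma (Erdős & Lovász, 1975; Haeupler et al., 2011) in the following form. Suppose that all atoms have between 1 and $k$ bits and all loads are at most $\eta\le1/(10k)$. Then the atoms can be avoided simultaneously. Conditioning on avoiding any subfamily multiplies the probability of an event on $a$ bits by at most $e^{3a\eta}$.

For an atom $A$ with at most $k$ bits, this also gives
$$\Pr(A\mid\text{all avoided})\ge\Pr(A)-2\sum_{A'}\Pr(A\cap A'),\tag{2}$$
where $A'$ ranges over the members of the family that share a bit with $A$. To see this, condition first on avoiding the other members, which are independent of $A$, and apply a union bound.

**Proposition 1.** *For each window $s$, let $H_s$ be a graph on the tokens of maximum degree at most $d^{0.9}$, given as a function of the bits in windows up to $s-3$. Let $H_s$ be empty for $s\le3$. There is a random routing with the following properties.*

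*(a) No token enters a cluster twice, no two tokens meet twice within three consecutive windows, and no pair in $H_s$ meets in window $s$.*

*(b) Given the bits before any window, an atom on $\tilde O(1)$ bits of the next $O(1)$ windows has at most $1+o(1)$ times its fair probability.*

*(c) Condition on the windows up to $s-2$, and suppose that $\{i,j\}$ lies in $H_{s-2}\cap H_{s-1}$ but not in $H_s\cup H_{s+1}$. Then each gate in the second half of window $s$ receives $i$ and $j$ with probability at least $d^{-2}$.*

*Proof.* **Bad patterns.** A *loop* is one of the following:

* a track whose first segment leaves a cluster and whose last segment enters the same cluster;
* two tracks with no common gate or segment, each leaving one of two clusters and entering the other, where the windows of the clusters differ by at most 2.

By the girth bound, a loop has at least $g-1$ gates. A *violation* of $H_s$ is a pair of gate-disjoint tracks from the start of window $s-1$ to a contact of window $s$, whose initial tokens are adjacent in $H_s$.

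If no loop or violation is followed, then (a) holds. Indeed, suppose two tokens meet twice within three windows, and choose two such meetings with the shortest connecting tracks. A common gate would give a closer pair of meetings, so these tracks form a loop. Once loops are excluded, the tracks leading to a forbidden meeting are gate-disjoint as well.

Put $r=\lfloor g/10\rfloor$ and $\eta=2^{-r/4}$. Assign each bad pattern to the last window $t$ in which it has more than $r$ gates. Such a window exists, because a loop occupies at most four windows and a pattern crossing most of a window has more than $g$ gates there. The latter fact also gives a dichotomy:

* either the pattern has no gate after window $t$;
* or it has at most $r$ later gates and at least $g-1-r$ gates in window $t$.

We choose the windows in order. In window $t$, consider the patterns assigned to $t$ whose earlier parts have been followed. Each gives an atom, consisting of its bits in window $t$. We draw fair bits conditioned on avoiding these atoms. We will show that their load can be kept below $\eta$.

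**Load of loops.** Fix a gate $v$ of window $t$. Discard the part of a loop before window $t$ and cut the remainder at $v$. This gives a chain of at most three tracks that starts and ends at $v$. Its links pass through clusters or follow tokens through bits already fixed, so they have degree $\tilde O(1)$.

In the first case of the dichotomy, some track has at least $r/3$ gates. In the second, some track has at least $2r$ gates, and the probability of the atom is at most $2^r$ times the weight of the chain. By Lemma 2, the load of loops is $\tilde O(2^{-r/3})$, whatever the earlier bits are.

**Load of violations.** Discard again the part before window $t$, keeping only the last segment of a track that ends earlier. The load at $v$ is at most
$$Y=\sum_{a,b}\omega(a,b)\,\mathbf 1\big[\{\tau(a),\tau(b)\}\in H_t\cup H_{t+1}\big].$$
Here $\omega(a,b)$ sums the atom probabilities over the remaining pairs of tracks that start at $a,b$ and use $v$. Cutting at $v$ and using Lemma 2 as above gives
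$$\max\omega=\tilde O(2^{-r/3}),\qquad\sum\omega=\tilde O(2^r).$$

The graph $H_t\cup H_{t+1}$ is known before window $t-1$ is drawn. For fixed $q$, the variable $Y^q$ is a nonnegative combination of indicators of atoms on $\tilde O(1)$ bits of that window. By induction and the local lemma, its mean is at most twice its fair mean.

To bound the fair mean, fix all bits outside the first block of window $t-1$. Each segment in the sum traces back to a coordinate at the end of this block, and each coordinate accounts for $\tilde O(1)$ segments. Expand $Y^q$ and use Lemma 1(3). Every factor either reuses two coordinates from earlier factors, or has a new coordinate and costs $O(d^{-0.1})$. Hence
$$\mathbb EY^q\le\Big(\tilde O(\max\omega)+O(d^{-0.1})\sum\omega\Big)^q=\tilde O(2^{-qr/3}).$$

For a large constant $q$, Markov's inequality shows that all loads in window $t$ are at most $\eta$, except with probability $d^{-8}$. We condition window $t-1$ on this event too. The construction then never stops, and (a) and (b) follow.

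**Lower bound.** Let $A$ be the event in (c). Given the earlier windows, it is a disjoint union of atoms, obtained by tracing the two inputs of the gate back through window $s$. Its fair probability is $(2+o(1))d^{-2}$.

Let $R$ count the patterns of window $s$ whose atoms hold and share a gate with these two backward tracks. By (2), it suffices to prove
$$\mathbb E[\mathbf 1_AR]=o(d^{-2}),$$
with fair bits in window $s$. Take a block $B_1$ at the start of window $s-1$ and a block $B_2$ in its middle. We split $R$ into two parts. For each part, (b) lets us make window $s-1$ fair as well.

First consider loops whose gates all come after $B_1$. Their number does not depend on the bits of $B_1$, so $A$ contributes a factor $O(d^{-2})$. Follow a backward track until it first reaches the atom, and sum the load of loops at that gate. By Lemma 2, the expected number of these loops is $\tilde O(2^{-r/3})=o(1)$.

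Every other pattern involves two tokens that are adjacent in $H_s\cup H_{s+1}$, or that met before $B_2$ in window $s-2$ or $s-1$. By the hypothesis and (a), this pair is never $\{i,j\}$, so we omit that pair before passing to fair bits.

Now fix all bits outside $B_2$. The eligible token pairs form a fixed graph of degree $O(d^{0.9})$. There are $\tilde O(2^r)$ candidate pairs of tracks after $B_2$, since they must touch the backward tracks, end in a contact, and follow the bits up to the end of window $s$. Each candidate accounts for $\tilde O(1)$ patterns and involves a token other than $i,j$. Lemma 1(3) bounds their contribution by $\tilde O(2^rd^{-2.1})=o(d^{-2})$. $\square$

Property (b) extends to sums of atoms, such as events obtained by tracing tokens backwards. In particular, using the first block of window $s-1$, every contact of window $s\ge2$ satisfies
$$\Pr(\text{it carries }i\text{ and }j\mid\text{windows up to }s-2)\le(2+o(1))d^{-2}.\tag{3}$$

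## 5. Linear Independence of Rotation Planes

A routing in which no two tokens meet twice would prove that the planes are independent. Proposition 1 can only forbid a sparse set of pairs, so we let tokens meet repeatedly and separate the repetitions by a second level of routing.

Split the tokens into $n=\lceil d^{0.15}\rceil$ classes, numbered $1,\dots,n$, of size $(1+o(1))m$ with $m=d/n$. The *subcircuit* of a class has the tokens of that class as wires, and contains the gates that receive two of them.

Group the windows into *periods* $0,1,2,\dots$ of $W=3\lceil d^{0.2}\rceil$ windows. Distinct classes $I,J$ *rest* in a complete period $p\ge1$ if $I+J\equiv p\pmod n$. For $s\ge4$, put a pair of tokens into $H_s$ in each of these cases:

* they met in one of the windows $s-2nW,\dots,s-3$;
* they are in the same class, and either $s\not\equiv0,1\pmod{10}$ or they met in a window up to $s-3$;
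* their classes rest during window $s$.

The degree is $O(m)+\tilde O(nW)\le d^{0.9}$, so Proposition 1 applies. Two tokens of the same class then meet at most once. Any two tokens meet at most once in $2nW$ consecutive windows.

**Lemma 4.** *With probability $1-o(1)$, every token has at most $(1-\varepsilon/3)m$ meetings with each class, and the first two thirds of every complete period of every subcircuit satisfy the hypothesis of Lemma 3.*

*Proof.* By (3), the conditional means of the numbers of meetings between a token and a class sum to at most
$$(2+o(1))\bar Km/d^2\le(1-\varepsilon/2+o(1))m.$$
There are at most $d$ windows, each contributing $\tilde O(1)$ meetings. Azuma's inequality, applied to even and odd windows separately, bounds all deviations by $d^{0.6}=o(m)$ with high probability. The same argument gives at most $m/4$ meetings of a token within its own class, since a fraction $1/5+o(1)$ of the windows is available.

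Let $s\equiv0\pmod{10}$, and condition on a history up to window $s-2$ that respects the bound $m/4$. Let $f$ be a mean-zero function on a class $J$. Its squared differences over the pairs that have not met sum to at least $(|J|-m/2)\|f\|^2$. Therefore Proposition 1(c) gives
$$\mathbb E\sum(f_i-f_j)^2\ge\|f\|^2/n,$$
where the sum is over the gates $\{i,j\}$ of the subcircuit in windows $s-1$ and $s$.

Let each of these gates average its two current values. If they differ by $D$, the squared norm drops by $D^2/2$. Each $|f_i-f_j|$ in the sum is at most the sum of $|D|$ over the $\tilde O(1)$ gates on $i$ or $j$. By Cauchy–Schwarz, the displayed sum is at most $\tilde O(1)$ times the total drop.

Thus the expected squared norm contracts by $1-1/\tilde O(n)$ every ten windows, as long as the bound $m/4$ holds. Over a third of a period it contracts by $\exp(-d^{0.04})$. Apply this to the centered basis vectors, and use Markov's inequality and a union bound. $\square$

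For two clusters $\gamma,\gamma'$ at distance at most $g/4$ in the cluster graph, let $Q(\gamma,\gamma')$ be the union of the clusters on the shortest path between them. Otherwise, let $Q(\gamma,\gamma')=\gamma\cup\gamma'$.

**Proposition 2.** *Let $\gamma,\gamma'$ be late clusters and $Q=Q(\gamma,\gamma')$. Let $\mathcal F$ consist of the contacts of all clusters outside $Q$ and all pairs in $\mathrm{in}(Q)$. Then the matrices $v_x\wedge v_y$, $\{x,y\}\in\mathcal F$, are generically linearly independent.*

*Proof.* **Choice of routing.** We claim that, with probability $1-o(1)$, the following holds for all distinct $x,y\in\mathrm{in}(Q)$:

* their tokens lie in different classes;
* these classes do not rest at the head of $x$ or of $y$;
* the tokens do not meet outside $Q$ within $2nW$ windows of either head.

There are $\tilde O(1)$ pairs, so a failure probability of $d^{-\Omega(1)}$ per pair suffices. Let $y$ have the later head, in window $s\ge10$. We use Proposition 1(b) throughout.

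First consider equality of the tokens, or a meeting outside $Q$ in windows $s-4,\dots,s+1$. Suppose the head of $x$ lies in window $s-5$ or later. As in Proposition 1, either event gives a followed loop with $Q$ in place of one cluster, now extending over at most ten windows. Contracting $Q$ leaves girth greater than $g/4$, so Lemma 2 bounds the total weight of these loops by $\tilde O(2^{-g/10})$.

If the head of $x$ is earlier, then $\tau(x)$ is known before window $s-5$. Apply Lemma 1(3) to the first block of that window. The probability that $\tau(y)$ or one of its $\tilde O(1)$ partners in windows $s-4,\dots,s+1$ equals $\tau(x)$ is $\tilde O(1/d)$.

Next, the pairs excluded by their classes, or by a meeting up to window $s-5$, form a graph of degree at most $d^{0.9}$ that is known before window $s-4$. Choose a block in window $s-4$ that does not overlap $x$. By Lemma 1(3), $\{\tau(x),\tau(y)\}$ is an edge of this graph with probability $O(d^{-0.1})$.

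Finally, by (3), a meeting in one of the windows $s+2,\dots,s+2nW$ has probability $\tilde O(nW/d)$. This proves the claim. Fix a routing that satisfies both the claim and Lemma 4.

**Specialization.** Give every gate between different classes the angle prescribed by this routing. At every gate within a class, add a free variable to that angle. A segment with a token in $J$ now carries a vector in $\mathbb R^J$ that depends only on the variables of $J$.

Our family therefore splits among the summands $\Lambda^2\mathbb R^J$ and $\mathbb R^I\wedge\mathbb R^J$ with $I<J$. It suffices to prove generic independence in each summand, and we may use different values of the variables for different summands.

For $\Lambda^2\mathbb R^J$, set the variables to zero. The members are then distinct coordinate wedges, because tokens of $J$ meet at most once.

For $\mathbb R^I\wedge\mathbb R^J$, set the variables of $I$ to zero. The family splits further among the spaces $e_i\wedge\mathbb R^J$, so fix $i\in I$. Call $y$ a *probe* for each $\{x,y\}\in\mathcal F$ with $\tau(x)=i$ and $\tau(y)\in J$, and place it at the time of its head.

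There are at most $|J|$ probes. None falls in the first two thirds of a rest period of $I,J$. Removing these parts leaves intervals of at most $(n+1)W$ windows, and within each interval the probes lie on distinct wires of the subcircuit of $J$.

Set the variables of $J$ to zero in these intervals. In each removed part, use Lemma 3 to route basis vectors that have not yet been probed to the wires probed in the next interval. All probes then carry distinct basis vectors, up to sign. Hence they are independent for generic variables of $J$, and this holds for all $i$ simultaneously. $\square$

## 6. Information Theoretic Threshold of Givens Recovery

### 6.1. Recovery Below the Dimension

Let $T$ be the span of the planted planes. Proposition 2 with $\gamma=\gamma'$ shows that, generically, $\dim E_\gamma=|\mathrm{in}(\gamma)|$ for every cluster and
$$T\subseteq\mathcal E:=\bigoplus_{\gamma\text{ late}}\Lambda^2E_\gamma.$$

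**Lemma 5.** *Generically, $\dim T\ge K^*\ge(1-d^{-0.9})K$.*

*Proof.* Every simplification takes place inside a nontrivial cluster and lowers its number of independent cycles. This gives the second inequality.

Since the sum above is direct, we may treat each cluster as a separate circuit with independent inputs. Give the deleted gates and the padding angle zero. It suffices to route the remaining gates so that no two tokens share two of them.

Two tokens that do so follow the two sides of a cycle. For a cycle of length $\ell\ge3$, this has fair probability at most $2^{2-\ell}$. There are at most two independent cycles, which leaves two cases.

Suppose there are at most two cycles, which are then edge-disjoint. Their events could cover all routings only if they were triangles with the same middle gate. In that case, however, the same value of its bit makes both followed.

Otherwise, the cycles are formed by three paths with common ends. The three probabilities sum to less than 1 unless the path lengths are $1,2,2$. For these lengths, let $b\to c$ be the short path. The degree bounds and acyclicity force one of the other two gates to be a common parent of $b,c$, and the other to be a common child. This is a diamond, which has been excluded. $\square$

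From now on, $M$ denotes a quantity $2^{d^{O(1)}}$ that may increase from line to line. Its exponent is absolute, and it does not depend on the error $\delta$. The next lemma says that any accurate factorization must reproduce the planted tangent directions.

**Lemma 6.** *Fix $\delta>0$. With probability at least $1-2^{-d}$ over the angles, the following holds. For every product of at most $d^2$ factors with error at most $\delta$ and planes $X'_l$, and for every planted gate $k$, there are $|c_l|\le M$ with*
$$\Big\|X_k-\sum_lc_lX'_l\Big\|_F\le M\delta.$$

*Proof.* There are $2^{d^{O(1)}}$ choices of $k$, of the coordinate pairs of the competing product, and of its signed permutation. Fix these, and write $U'$ for the competing product including the permutation. Fix also all planted angles except $t=\alpha_k$.

Call a vector $\alpha'$ of competing angles a *witness* for $t$ if $\|U-U'\|_F\le\delta$ and the displayed norm is at least $M\delta$ for all $|c_l|\le M$. In cosine and sine coordinates, the witnesses form a compact semialgebraic set. When it is nonempty, let $\alpha'(t)$ be its lexicographically first point, and put $\Delta(t)=U-U'$.

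We use quantifier elimination (Renegar, 1992). Suppose a subset of $\mathbb R^2$ is defined by a formula with a bounded number of quantifier blocks, whose number of variables, number of polynomials and degrees are $d^{O(1)}$. Then it has a quantifier-free description by $2^{d^{O(1)}}$ polynomials of degree $2^{d^{O(1)}}$, whatever the real coefficients are.

This applies to the graph of each coordinate of $\alpha'(t)$ and $\Delta(t)$, as a function of $\cos t$ on a half circle. Each graph thus lies on an algebraic curve of degree $2^{d^{O(1)}}$, which bounds how often almost every value is attained. Integrating over the set of $t$ with a witness gives
$$\int\|\dot\alpha'\|_\infty\,dt\le D,\qquad\int\|\dot\Delta\|_F\,dt\le D\delta,$$
where $D=2^{d^{O(1)}}$ is independent of $M$ and $\delta$.

By (1), at all but finitely many such $t$,
$$\Big\|X_k-\sum_l\dot\alpha'_lX'_l\Big\|_F\le\|\dot\Delta\|_F+\delta.$$
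A witness must therefore have $\|\dot\alpha'\|_\infty>M$ or $\|\dot\Delta\|_F\ge(M-1)\delta$. So these $t$ have measure $O(D/M)$. Choose $M$ large enough for the union bound. $\square$

We also need generic independence in a quantitative form. The Gram determinant of any generically independent family of our vectors or wedges is a nonzero Laurent polynomial in the $e^{\mathrm i\alpha_k}$. Its degree is $d^{O(1)}$, and its nonzero coefficients have modulus at least $2^{-d^{O(1)}}$.

A monic polynomial of degree $D$ has modulus at least $2^{-dD}$ at a random point of the unit circle, except with probability $D2^{-d}$. Apply this to one variable at a time, passing to the leading coefficient. With probability $1-o(1)$, each of the polynomially many independent families used below then has least singular value at least $1/M$. We assume this from now on.

**Lemma 7.** *Let $u,v$ be orthonormal vectors within $\zeta\le1/M$ of $E_\gamma$ and $E_{\gamma'}$ respectively, where $\gamma,\gamma'$ are late. If $u\wedge v$ is within $\zeta$ of $\mathcal E$, then $u$ and $v$ are both within $M\zeta$ of $E_{\gamma''}$ for a single late cluster $\gamma''$.*

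*Proof.* Assume $\gamma\ne\gamma'$, and replace $u,v$ by their projections onto the two spaces. Let $Q=Q(\gamma,\gamma')$.

Suppose $Q$ is a path $\gamma_0,\dots,\gamma_h$. Proposition 2 gives
$$\dim E_Q=|\mathrm{in}(Q)|=\sum_i\dim E_{\gamma_i}-h.$$
Two distinct segments generically carry independent vectors, because one can give them different tokens by flipping the later tail if necessary. We can thus choose a basis of each $E_{\gamma_i}$ from segment vectors, including the edges of the path incident to $\gamma_i$. By the dimension count, their union is a basis of $E_Q$. Consecutive bases share one vector, and other bases are disjoint. If $Q$ is not a path, use the two disjoint bases given by $\mathrm{in}(\gamma)$ and $\mathrm{in}(\gamma')$.

The wedges of this basis, together with the contacts outside $Q$, are independent, and a subfamily spans $\mathcal E$. Hence a coefficient of $u\wedge v$ is at most $M\zeta$ unless both of its basis vectors belong to one late cluster.

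If $\gamma,\gamma'$ are adjacent with common vector $w$, write $u=\lambda w+u'$ and $v=\mu w+v'$ in the chosen bases. Then $\|u'\|\|v'\|\le M\zeta$. Since $u,v$ are nearly orthonormal, one of these two norms is at least $1/2$. The other is at most $M\zeta$, and we take $\gamma''=\gamma$ or $\gamma'$ accordingly.

Otherwise, the two bases are disjoint and the coefficients are the products $u_av_b$. The largest is at least $1/M$. So $h=2$, the cluster $\gamma_1$ is late, and the largest coordinates of $u$ and $v$ are at the two edges of the path. Every other product is at most $M\zeta$, so every other coordinate is at most $M\zeta$. Take $\gamma''=\gamma_1$. $\square$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\varepsilon>0$, and let $K=K(d)\le(1-\varepsilon)N$ and $0\le\delta=\delta(d)\le2^{-2d^C}$. With probability $1-o(1)$ as $d\to\infty$, a $K$-planted matrix satisfies:*

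*(a) The least number of Givens factors needed for error at most $\delta$ is exactly $K^*$, and $K^*\ge(1-d^{-0.9})K$.*

*(b) Every product of $K^*$ factors with error at most $\delta$ has a plane within $2^{d^C}\delta$ of $\pm X_k$, for all but at most $d^{-0.9}K$ indices $k$.*

*Proof.* Let $\delta>0$. Consider a product of $K'\le K^*$ factors with error at most $\delta$, and let $T'$ be the span of its planes. Choose a basis of $T$ among the planted planes. By Lemma 6 and the conditioning of this basis, every unit vector of $T$ is within $M\delta<1$ of $T'$. With Lemma 5, this gives
$$K'\ge\dim T'\ge\dim T\ge K^*.$$
The simplified planted sequence attains $K^*$, which proves (a). Since $T$ and $T'$ have equal dimensions, every $X'_l$ is also within $M\delta$ of $T\subseteq\mathcal E$.

We claim that, after $l$ competing factors, every column of the partial product is within $M^{l+1}\delta$ of the space of some late cluster. Initially, the columns are the vectors of the segments at the start of the planted sequence, and their heads lie in late clusters. The next plane is the wedge of two current columns. Lemma 7 places both near a single $E_{\gamma''}$, and the two rotated columns stay near that space. This proves the claim. It also assigns to each $X'_l$ a cluster $\gamma(l)$ such that $X'_l$ is within $2^{d^{O(1)}}\delta$ of $\Lambda^2E_{\gamma(l)}$.

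Let the planted gate $k$ form a cluster by itself. There is a linear functional of norm at most $M$ that equals 1 on $X_k$ and vanishes on the other summands of $\mathcal E$. If no $\gamma(l)$ were $\{k\}$, applying this functional in Lemma 6 would give $1\le2^{d^{O(1)}}\delta$, which is false for large $C$. So some $X'_l$ is within $2^{d^{O(1)}}\delta$ of $\mathbb RX_k$. The two matrices have equal norms, and (b) follows.

All probability bounds are uniform in $\delta$. With probability $1-o(1)$, the conclusions therefore hold for infinitely many terms of any given sequence $\delta_j\to0$. This proves the case $\delta=0$. $\square$

As a consequence, an observer who knows $U$ to within $\delta/2$ can recover the planted planes by returning any shortest product within $\delta/2$ of the observation. Some exceptions in (b) are unavoidable, because a rotation of three coordinates has several Euler decompositions.

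### 6.2. Failure of Recovery Above the Dimension

Parameter counting shows that some information is lost when $K>N$. The rank bound of Lemma 5 implies that the loss affects almost every plane.

**Theorem 2.** *Fix $\varepsilon>0$, and let $(1+\varepsilon)N\le K=O(d^2)$. Consider any measurable estimator that receives $U$ and all coordinate pairs, and returns a finite list of planes. With probability $1-o(1)$, the list contains $\pm X_k$ for only $o(K)$ indices $k$.*

*Proof.* Fix the coordinate pairs. Call $k$ *rigid* if, generically, the derivative of $X_k$ vanishes on the kernel of the derivative of $\alpha\mapsto U$.

Suppose $k$ is not rigid. Near almost every angle vector, the constant rank theorem gives coordinates $(a,b)$ in which $U$ depends only on $a$, while $X_k$ has nonzero derivative in $b$. For fixed $a$, the set of $b$ for which $\pm X_k$ belongs to the list is null. So almost surely only rigid planes are recovered, and it remains to count them.

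First, any set of $d\log^{C'}d$ gates, for a large constant $C'$, has planes whose ranges generically span $\mathbb R^d$. To see this, cut time into blocks and keep every third block, retaining at least a third of these gates. Each coordinate has $\tilde O(1)$ gates per block. We can therefore select $d$ segments entering the retained gates, on distinct coordinates within each block. Use angle zero in the kept blocks. Between them, use Lemma 1(3) and Lemma 3 to bring unused tokens to the selected coordinates. The selected segments then carry a basis.

Now fix a small $\xi\le\varepsilon$, and cover $[\xi N,K-\xi N]$ by $O(1)$ intervals $(t,t+\xi N/4]$ with $t$ in this range. Apply Lemma 5 to stretches of at most $(1-\xi/10)N$ gates before and after $t$. With high probability, the spans $T_{\le t}$ and $T_{>t}$ of the earlier and later planes satisfy
$$\dim(T_{\le t}\cap T_{>t})\ge\min(t,N)+\min(K-t,N)-N-\tfrac{\xi}{5}N-o(N)\ge\tfrac\xi2N.$$

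Every element of this intersection has the form $S=\sum_{l\le t}c_lX_l$ with $\sum_lc_lX_l=0$. Requiring $c$ to vanish on the interval leaves a space of such $S$ of dimension at least $\xi N/4-1$. By (1), the derivative of $X_k$ in direction $c$ is $[S,X_k]$ for every $k$ in the interval.

If $k$ is rigid, then $S$ commutes with $X_k$. It therefore preserves the range of $X_k$ and acts on it as a multiple of $X_k$. If the ranges of the rigid planes in the interval spanned $\mathbb R^d$, then $S$ would be determined by at most $d$ numbers, a contradiction.

Each interval thus contains $\tilde O(d)$ rigid gates, and there are at most $2\xi N+\tilde O(d)$ in total. Since $\xi$ is arbitrary, the theorem follows. $\square$

## 7. Discussion

We determined the threshold for exact recovery in the planted Givens model. Up to $(1-\varepsilon)N$ factors, the planted sequence is optimal after two local simplifications, and every optimal sequence contains almost all of its planes. From $(1+\varepsilon)N$ to $O(d^2)$ factors, almost none of the planes can be recovered exactly.

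This locates the statistical end of the gap suggested by Frerix & Bruna (2019), at high precision. An efficient algorithm that finds the factorizations of Theorem 1 would distinguish planted from Haar matrices. If the conjecture of Vaikuntanathan & Zamir (2026) holds for inputs with polynomially many bits, the gap therefore extends from $d\,\mathrm{polylog}(d)$ to $(1-\varepsilon)N$ factors.

Several questions remain open: *(i)* the threshold under constant or inverse polynomial error, which our conditioning estimates do not reach, *(ii)* whether coarse estimation of the planes is possible above $N$, and *(iii)* the width of the transition around $N$.
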